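# A Short Analysis of RANDOM-EDGE on Klee-Minty Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gärtner, Henk and Ziegler proved that the RANDOM-EDGE simplex algorithm, started at a uniformly random vertex of the $n$-dimensional Klee-Minty cube, takes at least $n^2/(4(H_{n+1}-1))$ and at most $\binom{n+1}{2}$ steps in expectation. We give a short proof of this theorem, with the same constants and for all $n$. It consists of one identity for polynomials over $GF(2)$ and one explicit potential function.

A second potential function gives the lower bound $n^2/45$, again for a random starting vertex. This is an elementary proof of the quadratic growth established by Balogh and Pemantle, with a smaller constant than theirs.

## 1 Introduction

The simplex algorithm minimizes a linear function over a polytope by walking from vertex to vertex along decreasing edges. A pivot rule decides which edge to take. We consider the following randomized rule.

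> RANDOM-EDGE: Unless the current vertex is optimal, leave it along a decreasing edge chosen uniformly at random.

Classical test problems for pivot rules are the Klee-Minty cubes [5], deformed $n$-cubes that have a decreasing path through all $2^n$ vertices. Let $E_n$ be the expected number of steps that RANDOM-EDGE takes on the $n$-dimensional Klee-Minty cube when the starting vertex is chosen uniformly at random. Write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$. Our purpose is to give a short proof of the main result of Gärtner, Henk and Ziegler on this rule [3, Theorem 2].

**Theorem 1.** *For all $n\ge1$, the expected number of* RANDOM-EDGE *steps from a uniformly random vertex satisfies*

$$\frac{n^2}{4(H_{n+1}-1)}\;\le\;E_n\;\le\;\binom{n+1}{2}.$$

The upper bound is easy and goes back to Kelly [4]. The proof of the lower bound in [3] introduces a second random process with void moves, represents it by products of random matrices, and transposes these products. It then derives a recursive inequality for worst-case running times, proves their monotonicity by a coupling, and finishes with Chebyshev's summation inequality.

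Our proof, in Section 3, works with the original walk only. We read vertices as polynomials, and the commutativity of their product reduces the problem to an inequality that can be checked at each vertex separately (Lemma 3). A single potential function satisfies this inequality and delivers exactly the stated bound. Two ideas from [3] remain in a different form: the self-duality of the walk [3, Lemma 4] underlies Lemma 3, and the probabilities in [3, Lemma 6] suggest the weights in the potential.

Balogh and Pemantle [2] removed the logarithmic factor, showing $E_n\ge0.086\,n^2$ for sufficiently large $n$. Their argument builds on [3, Lemma 4]. It passes to an infinite system in continuous time and bounds the lengths of runs of equal digits by stochastic domination. In Section 4 we obtain the quadratic order by applying Lemma 3 to another potential.

**Theorem 2.** *For all $n\ge1$, the expected number of* RANDOM-EDGE *steps from a uniformly random vertex satisfies $E_n\ge n^2/45$.*

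The constant is weaker than that of [2]. The idea of following the first three runs, and of measuring them by harmonic numbers, comes from that paper. None of our proofs relies on a result from [2] or [3].

## 2 The Combinatorial Model

We recall the standard model, see [1] and [3]. For $0<\varepsilon<1/2$, the *Klee-Minty cube* is the feasible region of the program

$$\min\ \xi_n:\qquad \varepsilon\xi_{i-1}\le\xi_i\le1-\varepsilon\xi_{i-1}\quad(1\le i\le n),$$

where $\xi_0:=0$. At a vertex, each $\xi_i$ equals either its lower bound ($v_i=0$) or its upper bound ($v_i=1$). This identifies the vertices with the vectors $v\in\{0,1\}^n$, and moving along an edge changes one entry $v_i$.

Such a move lowers $\xi_i$ precisely if $v_i=1$. The resulting change of $\xi_n$ is $(-1)^{v_{i+1}+\dots+v_n}\varepsilon^{n-i}$ times the change of $\xi_i$. Hence the move is decreasing precisely if $v_i+\dots+v_n$ is odd.

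We therefore label a vertex by the binary word $x=x_0x_1\dots x_{n-1}$ with $x_i:=v_{n-i}+\dots+v_n \bmod 2$. The decreasing edges $x\to x'$ become the *flips*:

> Choose a position $i$ with $x_i=1$, and complement all the digits $x_i,\dots,x_{n-1}$.

For example, the successors of $01101$ are $00010$, $01010$ and $01100$. The flips form an acyclic digraph with source $\mathbf 1=11\dots1$ and unique sink $\mathbf 0=00\dots0$. The outdegree of $x$ is its number of ones, denoted by $|x|$.

For $x\ne\mathbf 0$, let $d=d(x)$ be the number of digits that remain when the leading zeros are deleted, and let $a=a(x)$ be the length of the first run of ones. Put $d(\mathbf 0)=a(\mathbf 0)=0$. There are three kinds of flips.

- The flip at the first one produces a word $x^*$ with $d(x^*)=d-a$.
- The flip at the $(j+1)$-st one, for $1\le j<a$, keeps $d$ and replaces $a$ by $j$.
- Every other flip keeps both $d$ and $a$.

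For a real function $f$ on words we define its *drop* at $x$ by

$$\Delta f(x):=\sum_{x':\,x\to x'}\bigl(f(x)-f(x')\bigr).$$

The list above gives

$$\Delta d=a,\qquad \Delta\binom{d+1}{2}=\sum_{i=1}^{a}(d+1-i). \tag{1}$$

Now run RANDOM-EDGE from a uniformly random vertex. All arcs leaving a vertex $x\neq\mathbf 0$ are used with the same probability, which we call $G(x)$. Counting the used arcs gives

$$E_n=\sum_{x\ne\mathbf 0}G(x)\,|x|. \tag{2}$$

The differences $f(x)-f(x')$ along the used arcs telescope, so every $f$ with $f(\mathbf 0)=0$ satisfies

$$\sum_{x\ne\mathbf 0}G(x)\,\Delta f(x)=2^{-n}\sum_{x}f(x). \tag{3}$$

For $f=\binom{d+1}{2}$ we have $\Delta f(x)\ge d(x)\ge|x|$ by (1). Thus (2) and (3) show $E_n\le\binom{n+1}{2}$, the upper bound of Theorem 1.

## 3 The Lower Bound for RANDOM-EDGE

**Words as polynomials.** Both of our lower bounds come from the following criterion.

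**Lemma 3.** *Let $\kappa>0$, and let $g:\{0,1\}^n\to\mathbb R$ satisfy $g(\mathbf 0)=0$ and $\Delta g(y)\le\kappa\,d(y)$ for all $y\ne\mathbf 0$. Then*

$$E_n\ge\frac{g(\mathbf 1)}{2\kappa}.$$

**Proof.** Identify the word $x$ with the polynomial $\sum_i x_iz^i$ in the ring $GF(2)[z]/(z^n)$. A flip at position $i$ adds $z^i\mathbf 1$, and we have $(1+z)\mathbf 1=1$. For words $x$ and $y$ put

$$p:=(1+z)\,x\,y,\qquad K(x,y):=|p|.$$

The function $K$ is symmetric, with $K(x,\mathbf 0)=0$ and $K(x,\mathbf 1)=|x|$. It has two further properties.

(i) *The average of $K(x,y)$ over all $x$ is $d(y)/2$.* Indeed, the first $n-d(y)$ digits of $p$ vanish. Each of the other $d(y)$ digits is a nonzero linear form in $x$, so it equals one for half of all $x$.

(ii) *The drop of $K$ in its first argument equals the drop in its second argument.* A flip of $x$ at position $i$ adds $z^iy$ to $p$. That is, it complements the digits $p_{i+j}$ with $y_j=1$ and $i+j<n$. Complementing $p_k$ lowers $|p|$ by $2p_k-1$, where digits are now read as integers. Hence

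$$\Delta_xK(x,y)=\sum_{i+j<n}x_i\,y_j\,(2p_{i+j}-1),$$

and this expression is symmetric in $x$ and $y$.

Now define $W(y):=\sum_{x\neq\mathbf 0}G(x)K(x,y)$. Then $W(\mathbf 0)=0$, and $W(\mathbf 1)=E_n$ by (2). Using (ii), (3) and (i), in this order, we get

$$\Delta W(y)=\sum_{x\ne\mathbf 0}G(x)\,\Delta_xK(x,y)=2^{-n}\sum_xK(x,y)=\frac{d(y)}{2}.$$

So the function $2\kappa W-g$ vanishes at $\mathbf 0$ and has nonnegative drop. In other words, its value at any $y\ne\mathbf 0$ is at least the mean of its values at the successors of $y$. By induction along the acyclic digraph it is nonnegative everywhere. Evaluating it at $\mathbf 1$ proves the lemma. $\square$

**The potential.** By (1), the drop of $\binom{d+1}{2}$ is large when the first run is long. We compensate for this with the term

$$R(x):=\sum_{i=1}^{a}\frac{d+1-i}{i}.$$

For each $i\le a$, the $i$-th summand is removed by exactly $i$ flips, namely those at the first $i$ ones. The only flip that creates new summands is $x\to x^*$, which replaces the whole sum by $R(x^*)$. Therefore, for $x\neq\mathbf 0$,

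$$\Delta R(x)=\sum_{i=1}^{a}(d+1-i)\;-\;R(x^*). \tag{4}$$

Let $\kappa$ be the mean of the increasing sequence $H_1,\dots,H_n$, that is,

$$\kappa:=\frac{H_1+\dots+H_n}{n}=\frac{(n+1)(H_{n+1}-1)}{n}.$$

Since $a\le d\le n$, every word satisfies

$$R(x)\le\sum_{i=1}^{d}\frac{d+1-i}{i}=H_1+\dots+H_d\le\kappa\,d, \tag{5}$$

with equality throughout for $x=\mathbf 1$.

**Proof of the lower bound in Theorem 1.** Take

$$g:=\binom{d+1}{2}-R+\kappa\,d.$$

Then $g(\mathbf 0)=0$ and $g(\mathbf 1)=\binom{n+1}{2}$. The sums in (1) and (4) cancel, and (5) applied to $x^*$ yields

$$\Delta g(x)=R(x^*)+\kappa a\le\kappa(d-a)+\kappa a=\kappa\,d.$$

Lemma 3 now gives

$$E_n\ge\frac{1}{2\kappa}\binom{n+1}{2}=\frac{n^2}{4(H_{n+1}-1)}.\qquad\square$$

## 4 Removing the Logarithm

To obtain a constant $\kappa$ we look at three runs instead of one. In this section words may have any length. Write a nonzero word as

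$$x=0\dots0\,1^a\,0^b\,1^c\dots,$$

where the runs are maximal and a missing run has length $0$. Define

$$h(x):=H_{\max(a,b)},\qquad q(x):=\frac1{a+c},\qquad f:=d-4h+8q,$$

and let $h$, $q$ and $f$ vanish on zero words.

**Lemma 4.** *Every nonzero word $x$ satisfies $\Delta f(x)\le11$.*

**Proof.** Only the $a+c$ flips within the first and third runs can change $h$ or $q$. They act as follows, where $*$ denotes a length that we do not need.

| type | position of the flip | new value of $(a,b,c)$ |
|---|---|---|
| I | first digit of $1^a$ | $(b,\,c,\,*)$, or the zero word if $b=0$ |
| II | $(j+1)$-st digit of $1^a$, for $1\le j<a$ | $(j,\,a-j,\,b)$ |
| III | first digit of $1^c$, if $c\ge1$ | $(a,\,b+c,\,*)$ |
| IV | $(j+1)$-st digit of $1^c$, for $1\le j<c$ | $(a,\,b,\,j)$ |

Put $\sigma:=\sum_{1\le j<c}\frac1{a+j}$. In $\Delta q$, the old values of $q$ for these $a+c$ flips add up to $1$. The new values are nonnegative, and those of type IV add up to $\sigma$. Hence

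$$\Delta q\le1-\sigma. \tag{6}$$

Flips of type IV do not change $h$. For the other types we have the following estimates.

- The flip of type I raises $h$ only if $c>\max(a,b)$, and then by at most $H_c-H_a\le H_{a+c-1}-H_a=\sigma$.
- The flip of type III increases $\max(a,b)$ by at most $c$. So it raises $h$ by at most $H_{a+c}-H_a\le\sigma+\frac12$.
- The $j$-th flip of type II lowers $h$ by at least $H_a-H_{\max(j,a-j)}\ge\min(j,a-j)/a$. The sum over $j$ is $\lfloor a^2/4\rfloor/a\ge(a-1)/4$.

Together they give

$$\Delta h\ge\frac{a-1}{4}-2\sigma-\frac12. \tag{7}$$

From (1), (6) and (7) we conclude

$$\Delta f\le a-\bigl(a-1-8\sigma-2\bigr)+8(1-\sigma)=11.\qquad\square$$

**Proof of Theorem 2.** For a word $x$ of length $n$, sum $f$ over its prefixes:

$$g(x):=\sum_{k=1}^{n}f(x_0\dots x_{k-1}).$$

A flip of $x$ inside a prefix is a flip of that prefix, and a flip further right leaves the prefix unchanged. So $\Delta g(x)$ is the sum of the drops of $f$ at the prefixes. Exactly $d(x)$ prefixes are nonzero, and Lemma 4 gives $\Delta g\le11\,d$. Moreover, $g(\mathbf 0)=0$ and

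$$g(\mathbf 1)=\sum_{k=1}^n\Bigl(k-4H_k+\frac8k\Bigr)\ge\frac{n^2}{2}-4nH_n.$$

By Lemma 3,

$$E_n\ge n^2\Bigl(\frac1{44}-\frac{2H_n}{11\,n}\Bigr). \tag{8}$$

The ratio $H_n/n$ decreases with $n$, and $H_{10^4}\le1+\ln10^4<11$. Thus for $n\ge10^4$ the bracket in (8) exceeds $\frac1{44}-\frac1{5000}>\frac1{45}$. For $n<10^4$ we have $H_{n+1}<11$, and Theorem 1 gives $E_n\ge n^2/40$. $\square$

The random starting vertex enters the lower bounds through property (i) in the proof of Lemma 3. As in [2] and [3], we therefore obtain no such bound for a prescribed starting vertex, such as the highest one; see also [6, Section 2.2].
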